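# The Price of a Perceptron Mistake Bound under Gaussian Instance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear classification when the learner sees each instance once, corrupted by Gaussian noise of known standard deviation $\sigma$, and is charged for mistakes on the clean instances. We describe a variant of the Ballseptron that displaces its pseudo-instance by an imaginary amount. It makes at most $\varepsilon T+AD_1/\gamma+N$ expected mistakes in $T$ rounds, where $D_1$ is the clean hinge loss of any unit vector at margin $\gamma$. A lower bound for all learners shows that our $N$ is optimal, up to constants in the exponent and a polynomial factor. This holds for all $\varepsilon\le10^{-4}$, $A\ge4$, instance radii $R\ge32\gamma$ and dimensions $n\ge2$. For fixed $\varepsilon$, with $R/\gamma\ge(\sigma/\gamma)^2$ and with $n$ and $R/\gamma$ polynomial in $\sigma/\gamma$, the optimum satisfies

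$$\ln N=\Theta\left(\frac{(\sigma/\gamma)^2}{\ln^2A}+(\sigma/\gamma)^{2/3}\right).$$

In this regime, separable data costs $\exp(\Theta((\sigma/\gamma)^{2/3}))$, whereas a hinge-loss bound with a constant coefficient costs $\exp(\Theta((\sigma/\gamma)^2))$. Among losses that grow like $e^{\ell^\alpha}$, the cost switches from the second value to the first at $\alpha=1/2$.

## 1 Introduction

The Perceptron has guarantees even when no hyperplane separates the data. Let $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ be examples with $\mathbf x_t\in\mathbb R^n$, $\|\mathbf x_t\|\le R$ and $y_t\in\{-1,+1\}$. For a unit vector $\mathbf u$ and a target margin $\gamma$, put

$$\ell_t=\max\{0,\gamma-y_t\mathbf u\cdot\mathbf x_t\},\qquad D_1=\sum_t\ell_t,\qquad D_2=\Big(\sum_t\ell_t^2\Big)^{1/2}.$$

The bounds of Freund and Schapire [6] and of Shalev-Shwartz and Singer [13] imply that the number of mistakes $M$ satisfies

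$$M\le2(D_q/\gamma)^q+2(R/\gamma)^2,\qquad q=1,2.\tag{1}$$

The second paper proves such bounds for the Ballseptron, which treats each instance as the center of a ball and updates on a pseudo-instance inside that ball. Its experiments evaluate the bounds under flipped labels and under Gaussian noise added to the instances.

For the second kind of noise, Eq. (1) says little. If many examples lie near the margin, noise of standard deviation $\sigma\gg\gamma$ adds order $\sigma T$ to $D_1$, and the bound is vacuous. We would like a bound in terms of the *clean* sequence. In this paper we determine what such a bound costs.

We use the following protocol. The sequence of examples is arbitrary and fixed in advance. On round $t$ the learner commits to a classifier $f_t$, and it makes a mistake if $f_t(\mathbf x_t)\ne y_t$. It then observes only

$$y_t\qquad\text{and}\qquad\tilde{\mathbf x}_t=\mathbf x_t+\sigma\mathbf g_t,$$

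where the $\mathbf g_t$ are independent standard Gaussian vectors. The learner knows $\sigma$, $R$ and $\gamma$.

Given a loss $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$, let $N(\varepsilon,\varphi)$ be the infimum of the numbers $N$ for which some learner guarantees

$$\mathbb E[M]\le\varepsilon T+\sum_{t=1}^T\varphi(\ell_t/\gamma)+N\tag{2}$$

for every $T$, every sequence and every unit vector $\mathbf u$. The choice $\varphi(\ell)=A\ell^q$ gives bounds of the form (1). The choice $A=\infty$, with $\infty\cdot0=0$, asks for a guarantee on separable sequences only.

Throughout we assume

$$n\ge2,\qquad\sigma>0,\qquad R\ge32\gamma,\qquad0<\varepsilon\le10^{-4},\qquad4\le A\le\infty.$$

The letters $c$ and $C$ denote positive absolute constants. Let $L=\ln(1/\varepsilon)$, so that $L>9$, and define

$$k=\max\Big\{L,\ \min\big\{\ln A,\ (\sigma/\gamma)^{2/3}L^{4/3},\ L\sqrt{R/\gamma}\big\}\Big\},\qquad b=\frac{L^2}{\gamma k},\qquad\Lambda=Rb\,\ln\Big(1+\frac{\sigma^2b}{R}\Big).\tag{3}$$

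Our main result is that, for both $q=1$ and $q=2$,

$$\frac\varepsilon2\,e^{c\Lambda}\ \le\ N(\varepsilon,A\ell^q)\ \le\ \frac{R^2+n\sigma^2}{\gamma^2}\,\varepsilon^{-C}e^{C\Lambda}.\tag{4}$$

An algorithm that stores a single weight vector attains the upper bound. The lower bound allows arbitrary classifiers and unlimited computation, and it already holds for i.i.d. examples in the plane.

The parameters have a simple meaning. The Perceptron weights each example by a step function of its margin. Gaussian noise suppresses the high frequencies of this function, so we must use a band-limited substitute. A substitute that may grow to $e^k$ on the wrong side of the hyperplane needs bandwidth about $b$, and recovering that bandwidth from noisy data costs $e^{\Theta(\Lambda)}$. Growth therefore helps against instance noise, but it increases the influence of bad labels.

Cesa-Bianchi, Shalev-Shwartz and Shamir [3] studied online learning from noisy instances with the loss measured on clean ones. For unknown zero-mean noise, they learn with analytic convex losses from several noisy copies of each instance, and they show that one copy is insufficient in general. They also note that their estimators do not cover the hinge loss. Loustau and Marteau [10] give rates for classification with measurement error under smoothness assumptions on the class densities, which we do not make.

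The closest results concern other ways of losing information about separable data. Dagan and Feldman [4] use moment matching to prove exponential lower bounds for non-interactive locally private learning of margin halfspaces. A recent paper [8] obtains sample complexity $\exp(\Theta(\gamma^{-1/2}))$ under random erasures, for a fixed erasure rate, constant accuracy and sufficiently high dimension. Like these works, we construct two problems with matching moments and conflicting labels. The exponent $2/3$ also has a counterpart in noisy population recovery [5, 12], where noise of width $\sqrt n$ leads to the exponent $n^{1/3}$.

Two further tools are borrowed. Cancelling Gaussian noise by imaginary Gaussian noise goes back to Stefanski [14] and to Novick and Stefanski [11]. The duality between polynomial approximation and moment matching is standard in estimation theory [2, 9]. To our knowledge, the trade-off (4), the threshold on the growth of the loss, and the algorithm that attains them are new.

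Sec. 2 presents the algorithm and Sec. 3 proves its mistake bound. Sec. 4 proves the lower bound and draws the consequences. Sec. 5 treats correlated noise and multiclass problems, and Sec. 6 lists open questions.

## 2 The imaginary Ballseptron algorithm

In all constructions and proofs we rescale so that $\gamma=1$. We use the following consequences of Eq. (3):

$$b\le L\le k\le L\sqrt R\le Rb,\qquad(\ln2)\min\{\sigma^2b^2,Rb\}\le\Lambda\le\sigma^2b^2,\qquad k\le L+2\Lambda.\tag{5}$$

For the last inequality, note that $k>L$ implies $k^3\le\sigma^2L^4$, that is, $k\le\sigma^2b^2$.

The Ballseptron moves an instance a real distance along the current weight vector. Our algorithm moves it in the same direction by a random imaginary distance. It then makes a Perceptron update, weighted by an analytic function of the resulting complex margin. The following lemma supplies that function.

**Lemma 1.** *Let $B=1200\,b$. There is an entire function $h$, real on the real line, such that*

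1. $0\le h(s)\le A/2$ *for real $s$;*
2. $h(s)\ge1$ *for $s\le1/4$;*
3. $h(s)(s-3/4)\le\varepsilon/8$ *for $s\ge3/4$;*
4. $h(s)\le\exp\big(6L\sqrt{\max\{1-s,1/4\}}\big)$ *for real $s$;*
5. $|h(\zeta)|\le\exp(3k+B\,|\mathrm{Im}\,\zeta|)$ *for complex $\zeta$.*

*Proof.* We start from the entire function

$$S(\zeta)=1-\frac2\pi\int_0^\zeta\Big(\frac{\sin v}{v}\Big)^2dv .$$

On the real line it decreases from $2$ to $0$, with slope at most $2/\pi$ in absolute value. It satisfies $S(-\zeta)=2-S(\zeta)$ and

$$S(x)\le\frac2{\pi x}\ \ (x>0),\qquad1-S(x)\ge0.4x\ \ (0\le x\le1),\qquad|S(\zeta)|\le2e^{2|\mathrm{Im}\,\zeta|}.\tag{6}$$

The last bound follows by integrating vertically from the real line and using $|\sin v/v|\le e^{|\mathrm{Im}\,v|}$.

*Case $k\le12L$.* Put $j=\lceil L\rceil$, $d=2j+1\le3L$ and $\theta=\frac12S(16(s-1/4))$. Define

$$h(s)=2\sum_{l=j+1}^d\binom dl\theta^l(1-\theta)^{d-l}.$$

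For real $s$, this is twice the probability that a majority of $d$ coins of bias $\theta$ are heads. Properties 1, 2 and 4 follow.

For $s\ge3/4$, Eq. (6) gives $4\theta\le1/(4\pi(s-1/4))\le1/e$. Since $h(s)\le\frac12(4\theta)^{j+1}$, we obtain $h(s)(s-3/4)\le e^{-j}/(8\pi)$, which proves property 3.

At a complex argument $\zeta$, both $|\theta|$ and $|1-\theta|$ are at most $e^{32|\mathrm{Im}\,\zeta|}$. Hence $|h(\zeta)|\le2^de^{32d|\mathrm{Im}\,\zeta|}$. Property 5 follows because $32d\le96L\le1152\,b$.

*Case $k>12L$.* Here $k\le\ln A$. Put $d=\lfloor k/2\rfloor$, so that $d\ge5L$ and $d\ge k/3$. Let $\beta=25L^2/d^2\le1$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Define

$$\theta=S(\beta(s-3/4)),\qquad F(\theta)=\frac{T_d(\theta)-1}{\theta-1},\qquad h(s)=\frac{\varepsilon\beta}{40}\,\theta F(\theta).$$

The polynomial $F$ has leading coefficient $2^{d-1}$, and all its $d-1$ roots lie in $[-1,1]$. It is nonnegative on $[0,\infty)$ and increasing on $[1,\infty)$. By Eq. (6),

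$$|h(\zeta)|\le\tfrac12\,6^d\,e^{2\beta d|\mathrm{Im}\,\zeta|}.$$

Since $6^d\le e^k\le A$ and $2\beta d\le150\,b$, properties 1 and 5 hold.

If $s\le1/4$ then $\theta\ge1+\beta/5$. Moreover,

$$T_d(1+\beta/5)\ge\tfrac12\big(1+\sqrt{0.4\beta}\big)^d\ge\tfrac12e^{0.4d\sqrt\beta}=\frac1{2\varepsilon^2}.$$

Thus $h(s)\ge\frac\varepsilon8\big(\frac1{2\varepsilon^2}-1\big)\ge1$, which is property 2.

If $s>3/4$, put $x=\beta(s-3/4)$. Using $F(\theta)\le2/(1-\theta)$, we get

$$h(s)(s-3/4)\le\frac\varepsilon{20}\cdot\frac{xS(x)}{1-S(x)}.$$

By Eq. (6), the last fraction is at most $2.5$, both for $x\le1$ and for $x\ge1$. This proves property 3.

For property 4, note that $\varepsilon\beta d^2/20=1.25\,\varepsilon L^2\le1$. On $[0,1]$ we have $F\le d^2$, so $h(s)\le1$ for $s\ge3/4$. For $s\le3/4$, write $\theta=1+v$, where $0\le v\le2\beta(1-s)/\pi$. Then

$$F(\theta)\le T_d'(\theta)\le d^2\,T_d(\theta)\le d^2e^{d\sqrt{2v}}\le d^2e^{6L\sqrt{1-s}}.$$

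Since $\theta\le2$, property 4 follows. □

If $\sigma^2b\le R$, the algorithm uses $\bar h=h$. Otherwise it takes $\bar h$ to be the Taylor polynomial of $h$ at $0$ of degree $m=\lceil4BR\rceil$. The pseudocode appears in Fig. 1. Dot products of complex vectors are bilinear, with no conjugation.

```
PARAMETERS: weight function h̄, step size η
INITIALIZE: w_1 = 0
For t = 1, 2, ...
    Commit to f_t(x) = sign(w_t · x)
    Observe y_t and the noisy instance x̃_t
    Draw ξ_t ~ N(0,1)
    Set:    x̂_t = x̃_t + i σ ξ_t y_t w_t/‖w_t‖     (x̂_t = x̃_t if w_t = 0)
    Set:    v_t = Re[ h̄(y_t w_t · x̂_t) y_t x̂_t ]
    Update: w_{t+1} = (w_t + η v_t) / max{1, ‖w_t + η v_t‖}
Endfor
```

**Fig. 1.** The imaginary Ballseptron, in units where $\gamma=1$.

A round takes $O(n)$ real arithmetic operations, one Gaussian draw and one evaluation of the scalar function $\bar h$. As in the Ballseptron, the new weight vector is a real linear combination of the old one and the observed instance.

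## 3 Analysis

We first show that the imaginary displacement cancels the noise in expectation, and we bound the variance that it introduces. Write $\mathbf z_t=y_t\mathbf x_t$ and $s_t=\mathbf w_t\cdot\mathbf z_t$.

**Lemma 2.** *Conditionally on the past,*

$$\mathbb E[\mathbf v_t]=\bar h(s_t)\,\mathbf z_t\qquad\text{and}\qquad\mathbb E\|\mathbf v_t\|^2\le V:=(R^2+n\sigma^2)\,e^{C(L+\Lambda)}.$$

*Proof.* We drop the index $t$. For $\mathbf w=\mathbf 0$, both claims follow from $|\bar h(0)|\le e^{3k}$ and Eq. (5). Otherwise let $\mathbf e=\mathbf w/\|\mathbf w\|$. Then

$$y\hat{\mathbf x}=\mathbf z+\sigma G\,\mathbf e+\sigma\mathbf g_\perp .$$

Here $G$ has independent standard Gaussian real and imaginary parts, and $\mathbf g_\perp$ is an independent standard Gaussian vector orthogonal to $\mathbf e$. The complex margin is $\zeta=s+\sigma\|\mathbf w\|G$.

Since $\zeta$ does not involve $\mathbf g_\perp$, that term contributes zero to the mean. What remains is

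$$\bar h(s+\sigma\|\mathbf w\|G)\,(\mathbf z+\sigma G\mathbf e),$$

an entire function of $G$ with at most exponential growth. The law of $G$ is invariant under rotations of the plane. By the mean value property, the expectation equals the value at $G=0$. This proves the first claim.

Next, $\|\hat{\mathbf x}\|^2\le2R^2+2\sigma^2\chi^2_{n+1}$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\|\mathbf v\|^2\le6(R^2+n\sigma^2)\,\big(\mathbb E|\bar h(\zeta)|^4\big)^{1/2}.\tag{7}$$

If $\sigma^2b\le R$, property 5 yields $\mathbb E|\bar h(\zeta)|^4\le2\exp(12k+8B^2\sigma^2)$. By Eq. (5), this is $e^{O(L+\Lambda)}$.

Suppose that $\sigma^2b>R$. Cauchy's estimate on the circle of radius $2R$ bounds the Taylor coefficients of $h$ by

$$|h_j|\le e^{3k+2BR}(2R)^{-j}.\tag{8}$$

Since $|\zeta|\le R+\sigma|G|$, we get $|\bar h(\zeta)|\le2e^{3k+2BR}(1+\sigma|G|/R)^m$. Also $\mathbb E|G|^{4m}=4^m(2m)!\le(4m)^{2m}$. Minkowski's inequality therefore gives

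$$\big(\mathbb E|\bar h(\zeta)|^4\big)^{1/4}\le2e^{3k+2BR}\big(1+2\sigma\sqrt m/R\big)^m .$$

Now $k\le Rb$, $m=O(Rb)$ and $\sigma^2b/R>1$, so the right-hand side is $e^{O(\Lambda)}$. □

To state the mistake bound, define

$$\varphi_A(\ell)=\begin{cases}0&\ell\le1/4,\\ \min\{A\ell,\ A\ell^2,\ e^{7L\sqrt\ell}\}&\ell>1/4.\end{cases}$$

**Theorem 1.** *Run the imaginary Ballseptron with $\eta=\varepsilon/(2V)$ on any sequence with $\|\mathbf x_t\|\le R$. Let $M'$ be the number of rounds on which $y_t\mathbf w_t\cdot\mathbf x_t\le\gamma/4$. For every $T$ and every unit vector $\mathbf u$,*

$$\mathbb E[M']\le\varepsilon T+\sum_{t=1}^T\varphi_A(\ell_t/\gamma)+\frac{R^2+n\sigma^2}{\gamma^2}\,\varepsilon^{-C}e^{C\Lambda}.$$

*In particular, the middle term is at most $A\min\{D_1/\gamma,\ D_2^2/\gamma^2\}$.*

Since $\|\mathbf w_t\|\le1$, the count $M'$ includes all prediction mistakes. It also includes all margin errors of radius $\gamma/4$ in the sense of [13].

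*Proof.* We first show that on every round

$$2h(s)\,(\mathbf u\cdot\mathbf z-s)\ \ge\ \mathbf 1[s\le1/4]-\varepsilon/4-\varphi_A(\ell).\tag{9}$$

Properties 1–3 give $2h(s)(3/4-s)\ge\mathbf 1[s\le1/4]-\varepsilon/4$. We also have $\mathbf u\cdot\mathbf z\ge3/4-(\ell-1/4)_+$ and $2h\le A$. Hence Eq. (9) holds with $A(\ell-1/4)_+$ in place of $\varphi_A(\ell)$. This quantity vanishes for $\ell\le1/4$ and never exceeds $A\min\{\ell,\ell^2\}$.

It remains to obtain the term $e^{7L\sqrt\ell}$ when $\ell>1/4$. In that case $\mathbf u\cdot\mathbf z=1-\ell$. If $s\le1-\ell$, the left-hand side of Eq. (9) is nonnegative. If $s>1-\ell$, property 4 gives $h(s)\le e^{6L\sqrt\ell}$, and then property 3 shows that the left-hand side is at least $-\varepsilon/4-2\ell e^{6L\sqrt\ell}$. Since $1+2\ell e^{6L\sqrt\ell}\le e^{7L\sqrt\ell}$, Eq. (9) follows.

We next replace $h$ by $\bar h$. When the two differ, Eqs. (8) and (5) give, for $|s|\le R$,

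$$|h(s)-\bar h(s)|\le e^{3k+2BR}\,2^{-m}\le e^{3k-600Rb}\le\frac{\varepsilon}{16R}.$$

Because $|\mathbf u\cdot\mathbf z-s|\le2R$, Eq. (9) holds for $\bar h$ with $\varepsilon/2$ in place of $\varepsilon/4$.

Finally, we use the standard analysis of projected gradient steps [15]. Projection onto the unit ball does not increase the distance to $\mathbf u$, so

$$\|\mathbf w_{t+1}-\mathbf u\|^2\le\|\mathbf w_t-\mathbf u\|^2-2\eta\,\mathbf v_t\cdot(\mathbf u-\mathbf w_t)+\eta^2\|\mathbf v_t\|^2 .$$

Summing over $t$ and applying Lemma 2, we obtain

$$\mathbb E[M']-\frac{\varepsilon T}2-\sum_t\varphi_A(\ell_t)\ \le\ \sum_t\mathbb E\big[2\bar h(s_t)(\mathbf u\cdot\mathbf z_t-s_t)\big]\ \le\ \frac1\eta+\eta VT=\frac{2V}\varepsilon+\frac{\varepsilon T}2 .$$

Rearranging proves the theorem. □

## 4 A matching lower bound

We now show that no learner can improve the exponent by more than a constant factor. This remains true even if the competitor is charged a loss that grows faster than every polynomial. Put $c_0=1/200$ and $c_1=c_0^2$.

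**Theorem 2.** *If $\varphi(0)=0$ and $\varphi(\ell)\le A\,e^{c_0L\sqrt\ell}$ for all $\ell>0$, then $N(\varepsilon,\varphi)\ge\frac\varepsilon2e^{c\Lambda}$.*

The proof uses the parameters

$$\rho=\min\Big\{\frac R2,\ \frac{c_1\sigma^2b}{12}\Big\},\qquad m=\lfloor c_1\rho b\rfloor,\qquad Z=\frac1{32\varepsilon},\qquad W(s)=\frac A{\varepsilon^2}\,e^{c_0L\sqrt{|s|}} .$$

Its main step is a converse to Lemma 1.

**Lemma 3.** *Assume that $\rho\ge16$. Let $p$ be a real polynomial of degree at most $m$, with $|p|\le1$ on $[4,\rho]$ and $|p|\le W$ on $[-\rho,\rho]$. Then $|p(0)|\le Z$.*

*Proof.* Since $\varepsilon\le10^{-4}$, it suffices to show that $|p(0)|\le2e^{L/2}$. By the extremal property of Chebyshev polynomials, every real polynomial $f$ of degree at most $d$ satisfies, for $a\ge16$,

$$|f(0)|\le\Big(\frac{\sqrt a+2}{\sqrt a-2}\Big)^d\max_{[4,a]}|f|\le e^{8d/\sqrt a}\max_{[4,a]}|f|.\tag{10}$$

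Fix $a=k^2/(c_1L^2)$, so that $\sqrt a\,b=L/c_0$. If $\rho\le a$, then $8m/\sqrt\rho\le8c_1\sqrt a\,b=8c_0L$. Eq. (10) on $[4,\rho]$ then finishes the proof.

Suppose that $\rho>a$. We claim that $\ln A\le k$. Otherwise Eq. (3) gives $k\ge L\sqrt R$ or $k^3\ge\sigma^2L^4$. Either inequality implies $\min\{R,\sigma^2b\}\le k^2/L^2$, which contradicts $\rho>a$. In particular, $A/\varepsilon^2\le e^{3k}$.

We now bound $p$ in the complex plane. On the closed upper half-plane let $\Phi(\zeta)=(\zeta+\sqrt{\zeta^2-\rho^2})/\rho$, with the branch for which $|\Phi|\ge1$. Bernstein's classical growth inequality states that $|p(\zeta)|\le|\Phi(\zeta)|^m\max_{[-\rho,\rho]}|p|$. As $W$ increases with $|s|$, we have $|p(s)|\le W(s)|\Phi(s)|^m$ for every real $s$.

On the same half-plane, the principal square root satisfies $\mathrm{Re}\sqrt{-2i\zeta}\ge\sqrt{|\zeta|}$. Consider

$$p(\zeta)\,\Phi(\zeta)^{-m}\exp\big(-c_0L\sqrt{-2i\zeta}\big).$$

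This function is analytic in the open half-plane, continuous up to the boundary, and tends to zero at infinity. Its modulus is at most $e^{3k}$ on the real line, and hence everywhere by the maximum principle. Using $|\Phi(\zeta)|\le e^{|\zeta|/\rho}$, and conjugation for the lower half-plane, we obtain

$$|p(\zeta)|\le\exp\big(3k+c_0L\sqrt{2|\zeta|}+c_1b|\zeta|\big).$$

For $|\zeta|\le2a$, the right-hand side is at most $e^{7k}$.

Let $f$ be the Taylor polynomial of $p$ at $0$ of degree $d=\lceil11k\rceil\le12k$. Cauchy's estimate gives $|p-f|\le e^{7k}2^{-d}\le1$ on $[-a,a]$. Thus $|f|\le2$ on $[4,a]$, and Eq. (10) yields

$$|p(0)|=|f(0)|\le2e^{96k/\sqrt a}=2e^{96c_0L}\le2e^{L/2}.\qquad\square$$

*Proof of Thm. 2.* We take $c=c_1^2/24$. Suppose that a learner satisfies Eq. (2). A single round with a unit instance and a random label shows that $N\ge1/2-\varepsilon$.

If $\rho<16$, then $\sigma^2b<192/c_1$, because $R\ge32$. Eq. (5) gives $c\Lambda\le8c_1L$, so the single-round bound already proves the claim. From now on we assume that $\rho\ge16$.

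*Matching moments.* Let $\mathbf m(s)=(1,s,\dots,s^m)$, and consider the compact set

$$\mathcal K=\{\pm\mathbf m(s):s\in[4,\rho]\}\ \cup\ \{\pm\mathbf m(s)/W(s):s\in[-\rho,\rho]\}.$$

The second part is omitted when $A=\infty$. The vector $\mathbf m(0)/Z$ lies in the convex hull of $\mathcal K$, since otherwise a separating hyperplane would give a polynomial that contradicts Lemma 3. Hence there is a finitely supported signed measure $\omega=\omega_+-\omega_-$ on $[-\rho,\rho]$ such that

$$\int\mathbf m\,d\omega=\mathbf m(0),\qquad\int d|\omega|\le Z,\qquad\int_{s<4}W\,d|\omega|\le Z.\tag{11}$$

Let $\mu$ be the mass of $\omega_+$, so that $1\le\mu\le Z$. Then

$$P=(\delta_0+\omega_-)/\mu\qquad\text{and}\qquad Q=\omega_+/\mu$$

are probability distributions on $[-\rho,\rho]$ whose first $m$ moments agree.

*Two learning problems.* In both problems, the label $y$ is uniform and the instance is $(ys,2,0,\dots,0)$, which has norm at most $R$. The law of $s$ and the competitor are as follows.

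| Problem | Law of $s$ given $y=+1$ | Law of $s$ given $y=-1$ | Competitor |
|---|---|---|---|
| $\mathcal D_+$ | $P$ | $Q$ | $(1,1,0,\dots,0)/\sqrt2$ |
| $\mathcal D_-$ | $Q$ | $P$ | $(1,-1,0,\dots,0)/\sqrt2$ |

The competitor's margin is $(s+2)/\sqrt2$ when $s$ is drawn from $P$, and $(s-2)/\sqrt2$ when $s$ is drawn from $Q$. Its hinge loss therefore vanishes on the component $\delta_0$ of $P$ and whenever $s\ge4$.

In all remaining cases $\ell\le3+|s|$, so $\varphi(\ell)\le\varepsilon^2e^{2c_0L}W(s)\le\varepsilon W(s)$. These cases have probability zero if $A=\infty$. By Eq. (11), in either problem,

$$\mathbb E[\varphi(\ell)]\le\frac{\varepsilon Z}{2\mu}=\frac1{64\mu},\qquad\text{and also}\qquad\varepsilon\le\frac1{32\mu}.\tag{12}$$

*The noisy observations are close.* The density of $\mathcal N(s,\sigma^2)$ relative to $\mathcal N(0,\sigma^2)$ is

$$v\mapsto\sum_{j\ge0}\frac{(s/\sigma)^j}{\sqrt{j!}}\,H_j(v/\sigma),$$

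where the $H_j$ are the orthonormal Hermite polynomials. When we average over $P$ and over $Q$ and subtract, the terms with $j\le m$ cancel.

Put $\vartheta=e\rho/(c_1\sigma^2b)\le1/4$. Since $m+1>c_1\rho b$, the total variation distance between single noisy examples from the two problems is at most

$$\sum_{j>m}\frac{(\rho/\sigma)^j}{\sqrt{j!}}\ \le\ \sum_{j>m}\Big(\frac{e\rho^2}{\sigma^2j}\Big)^{j/2}\ \le\ 2\,\vartheta^{\,c_1\rho b/2}.$$

We claim that $\rho b\ln(1/\vartheta)\ge c_1\Lambda/12$. If $\rho=c_1\sigma^2b/12$, this follows from $\Lambda\le\sigma^2b^2$. If $\rho=R/2$, then $x=\sigma^2b/R\ge1$, and

$$\ln(1+x)\le\ln(2x)=\ln(1/\vartheta)+\ln(e/c_1)\le10\ln(1/\vartheta).$$

This gives $\rho b\ln(1/\vartheta)\ge\Lambda/20$, and the claim follows. The distance is therefore at most $2e^{-c\Lambda}$.

*Counting mistakes.* Draw $T=\lfloor e^{c\Lambda}/4\rfloor+1$ independent examples. Before each round, the laws of the learner's observations in the two problems are within total variation distance $1/2$. For $\mathbf x_0=(0,2,0,\dots,0)$, this implies

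$$\Pr_{\mathcal D_+}[f_t(\mathbf x_0)\ne+1]+\Pr_{\mathcal D_-}[f_t(\mathbf x_0)\ne-1]\ge\tfrac12 .$$

The example $(\mathbf x_0,\pm1)$ has probability at least $1/(2\mu)$ under $\mathcal D_\pm$. Hence $\mathbb E[M]\ge T/(8\mu)$ in one of the two problems. Averaging Eq. (2) over the sequences of that problem and using Eq. (12), we conclude that

$$N\ge\frac T{8\mu}-\frac T{32\mu}-\frac T{64\mu}\ge\frac T{16\mu}\ge2\varepsilon T\ge\frac\varepsilon2e^{c\Lambda}.\qquad\square$$

To compare the two theorems we use one more fact. Multiplying $k$ by $\lambda\ge1$ divides $\Lambda$ by at most $\lambda^2$, because $\ln(1+x)$ is concave.

**Corollary 1.** *Eq. (4) holds for $q=1$ and $q=2$.*

*Proof.* The upper bound is Thm. 1. For the lower bound, $\ell^q\le Ke^{c_0L\sqrt\ell}$ for an absolute constant $K\ge1$, so Thm. 2 applies with $AK$ in place of $A$. This substitution multiplies $k$ by at most $1+\ln K$. □

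Thus the $D_1$-bound and the $D_2$-bound have the same price. The next corollary shows how fast the loss must grow for that price to drop.

**Corollary 2.** *Fix $\varepsilon$ and let $\kappa=\sigma/\gamma\to\infty$. Assume that $R/\gamma\ge\kappa^2$, and that $n$ and $R/\gamma$ are bounded by a fixed polynomial in $\kappa$.*

1. *For $q\in\{1,2\}$, uniformly in $4\le A\le\infty$,*
$$\ln N(\varepsilon,A\ell^q)=\Theta\big(\kappa^2/\ln^2A+\kappa^{2/3}\big).$$
2. *Fix $\alpha>0$ and let $\varphi(\ell)=K(e^{\ell^\alpha}-1)$, where $K$ is a sufficiently large constant depending on $\alpha$ and $\varepsilon$. Then*
$$\ln N(\varepsilon,\varphi)=\begin{cases}\Theta(\kappa^2)&\text{if }\alpha<1/2,\\ \Theta(\kappa^{2/3})&\text{if }\alpha>1/2.\end{cases}$$

*Proof.* Here $k=\Theta(\min\{\ln A,\kappa^{2/3}\})$ and $\sigma^2b/R\le L$, so $\Lambda=\Theta(\kappa^2/k^2)$. Part 1 follows from Corollary 1.

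If $\alpha<1/2$, then $\varphi_4\le\varphi\le Ae^{c_0L\sqrt\ell}$ for a constant $A$. Apply Thm. 1 with parameter $4$ and Thm. 2 with parameter $A$. If $\alpha>1/2$, then $\varphi\ge\varphi_\infty$, and both theorems apply with $A=\infty$. □

The same trade-off governs batch learning when both kinds of noise are present.

**Corollary 3.** *Let $0\le\nu\le(\varepsilon\gamma/(8R))^2$. Consider the distributions with $\|\mathbf x\|\le R$ for which some unit vector satisfies $\Pr[y\,\mathbf u\cdot\mathbf x<\gamma]\le\nu$. The number of noisy i.i.d. examples needed to guarantee expected clean error at most $3\varepsilon$ lies between the two sides of Eq. (4), with $\Lambda$ evaluated at $A=1/\nu$.*

*Proof.* For the upper bound, run the algorithm with $A=\varepsilon/(2R\nu)$. Since $\ell_t\le2R$, we have $A\,\mathbb E[D_1]\le\varepsilon T$. A uniformly chosen iterate therefore has expected error at most $3\varepsilon$, once $T$ is at least $1/\varepsilon$ times the additive term of Thm. 1. Our choice satisfies $A\ge4\nu^{-1/2}$, so its value of $\Lambda$ is at most four times the value at $1/\nu$.

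For the lower bound, use the construction of Thm. 2 with $A=1/\nu$. If $\rho<16$, the claimed bound is less than one, and at least one example is needed. Otherwise, Eq. (11) shows that the competitor violates the margin with probability at most $\varepsilon^2Z/(2\mu A)\le\nu$. With at most $e^{c\Lambda}/4$ examples, the expected error in one of the two problems is at least $1/(8\mu)\ge4\varepsilon$. □

In the regime of Corollary 2, even a fraction $\nu=e^{-\sqrt\kappa}$ of bad examples raises the sample complexity from $e^{\Theta(\kappa^{2/3})}$ to $e^{\Theta(\kappa)}$.

## 5 An extension to correlated noise and multiclass problems

Different instances may be measured with different accuracy, as in [1]. Suppose that the noise on round $t$ is $\mathcal N(\mathbf 0,\Sigma_t)$, where $\Sigma_t$ is revealed to the learner, $\Sigma_t\preceq\sigma^2I$ and $\mathrm{tr}\,\Sigma_t\le\tau$. Replace the pseudo-instance of Fig. 1 by

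$$\hat{\mathbf x}_t=\tilde{\mathbf x}_t+i\,\Sigma_t^{1/2}\mathbf g_t',$$

where $\mathbf g'_t$ is a fresh standard Gaussian vector.

Thm. 1 then holds with $\tau$ in place of $n\sigma^2$. Only Lemma 2 needs checking. The law of $\hat{\mathbf x}_t-\mathbf x_t$ is invariant under multiplication by unit complex numbers, so the mean value argument applies. The complex margin has the law of $s_t+\sigma'G$ for some $\sigma'\le\sigma$, so the moment bounds on $\bar h$ still hold. Finally, Minkowski's inequality gives $(\mathbb E\|\hat{\mathbf x}_t-\mathbf x_t\|^4)^{1/2}\le\sqrt8\,\tau$, which yields Eq. (7).

Now suppose that there are $K$ classes and that the noise is isotropic. We keep one prototype per class and predict the class whose prototype has the largest inner product with the instance. On each round we choose $j\ne y_t$ uniformly at random. We then update the concatenated prototypes on the positive binary example $(\mathbf e_{y_t}-\mathbf e_j)\otimes\tilde{\mathbf x}_t/\sqrt2$. Its noise covariance is known, is at most $\sigma^2I$, and has trace $n\sigma^2$.

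A multiclass mistake makes the clean binary margin nonpositive for at least one of the $K-1$ choices of $j$. For competing prototypes with $\sum_j\|\mathbf u^j\|^2=1$, put

$$\ell_{t,j}=\max\{0,\ \gamma-(\mathbf u^{y_t}-\mathbf u^j)\cdot\mathbf x_t/\sqrt2\}.$$

Averaging the binary bound over the choices of $j$ gives

$$\mathbb E[M]\le(K-1)(\varepsilon T+N)+\sum_t\sum_{j\ne y_t}\varphi_A(\ell_{t,j}/\gamma),$$

where $N$ is the additive term of Thm. 1.

## 6 Discussion and future work

Under known Gaussian instance noise, a learner can recover hinge-loss mistake bounds on the clean sequence, up to an arbitrarily small error rate. Eq. (3) gives the order of the exponent of the additive cost, and a Ballseptron-style update attains it. The bounds also show that tolerance to label noise and tolerance to instance noise are in conflict for every learner.

Several questions remain open. We did not optimize the constants in the exponents, and they are far apart. Our lower bound is planar, so it does not determine the best polynomial dependence on the dimension. The cancellation in Lemma 2 requires Gaussian noise of known covariance. It would be useful to find the corresponding trade-off for other noise laws, starting with noise that is uniform in a ball.
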